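# A Short Convergence Proof for Pricing with Monopoly Models and Known Demand Intercepts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sellers often set prices with demand models that leave out their competitors. Cooper, Homem-de-Mello, and Kleywegt (2015) studied two such sellers who face linear demand, know their demand intercepts, and estimate their slopes by projected running averages. Their main theorem states that symmetric sellers converge almost surely to the cooperative prices. It assumes martingale difference noise with bounded conditional variance, projection bounds that do not exclude the limit, and a further inequality linking the two bounds. We give a short proof of this theorem that uses one elementary scalar inequality and the supermartingale convergence theorem. The proof does not need the further inequality. Under the remaining assumptions, it also gives convergence for asymmetric sellers, in general to a non-cooperative limit. That case had been supported only by simulation.

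## 1 Introduction

A seller that fits a demand curve to its own prices and sales attributes everything it sees to its own decisions. When it has a competitor, the fitted curve also absorbs the competitor's decisions, which are in turn influenced by the seller's. Where the prices end up is then a question about two coupled estimation procedures.

Cooper, Homem-de-Mello, and Kleywegt (2015), hereafter CHK, answer this question in several settings. Their Theorem 1 concerns a duopoly with the following features:

[A] Expected demand is linear in both prices, but each seller models its demand as a function of its own price alone.

[B] Each seller knows its intercept. It estimates its slope by a running average that is projected to stay below a negative bound.

[C] Each seller charges the price that is optimal for its current estimate.

They prove, under conditions recalled in Section 2, that the prices of symmetric sellers converge to the pair that maximizes joint revenue.

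Their proof measures distance to the limit in a tilted quadratic norm. The tilt makes the expected step point toward the limit, but it is poorly suited to the sellers' projections, which act on one coordinate at a time. The proof therefore needs an analysis of the projection over six regions of the plane, a drift estimate, and a lengthy second-moment estimate. It also needs an extra hypothesis to ensure that one tilt serves for both the projection and the drift.

In this paper we measure distance differently. We divide each price by its limit, apply the function $q-1-\log q$, and add over the sellers. The drift is then a sum of squares, and the conditional second moments are bounded by a constant. The projection and the discretization error are handled together by the inequality $\log(1+t)\le t$. The resulting proof takes about a page and uses no lemma of CHK.

Section 2 describes the model and summarizes the results, and Section 3 discusses earlier work. Section 4 states the theorems and proves the main one. Section 5 concludes. The Appendix contains the proof of the scalar inequality and the modification for asymmetric sellers.

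## 2 Preliminaries and Overview of Results

We use the notation of CHK. References to their numbered statements follow the manuscript dated June 13, 2014. The sellers are indexed by $i=\pm1$. For $k=0,1,2,\ldots$, prices $(p_{-1}^k,p_1^k)$ produce demands

$$d_i^{k+1} \;=\; \beta_{i,0}+\beta_{i,i}p_i^k+\beta_{i,-i}p_{-i}^k+\varepsilon_i^{k+1}, \tag{1}$$

where

$$\beta_{i,0}>0,\qquad \beta_{i,i}<0\le\beta_{i,-i},\qquad \beta_{1,1}\beta_{-1,-1}>\beta_{1,-1}\beta_{-1,1}. \tag{2}$$

Let $\mathcal F^k$ be the $\sigma$-field generated by the initial estimates introduced below and the noise terms $\varepsilon^1,\ldots,\varepsilon^k$. We assume that there is a constant $M$ such that, with probability 1 (w.p.1),

$$\mathbb E[\varepsilon_i^{k+1}\mid\mathcal F^k]=0,\qquad \mathbb E[(\varepsilon_i^{k+1})^2\mid\mathcal F^k]\le M\qquad\text{for all } i \text{ and } k. \tag{3}$$

The two sellers' noise terms may be dependent.

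**Estimation and Pricing.** Seller $i$ believes that its expected demand at price $p_i$ is $\beta_{i,0}+\widehat\alpha_i^kp_i$, and so it charges

$$p_i^k \;=\; -\frac{\beta_{i,0}}{2\widehat\alpha_i^k}. \tag{4}$$

It fixes a bound $b_i>0$ and starts from a possibly random estimate $\widehat\alpha_i^0\le-b_i$. With $\gamma_k:=1/(k+1)$, it updates the estimate by

$$\widehat\alpha_i^{k+1} \;=\; \min\left\{-b_i,\ \widehat\alpha_i^k+\gamma_kH_i^{k+1}\right\}, \tag{5}$$

where $H_i^{k+1}$ is the observed slope minus the current estimate:

$$H_i^{k+1} \;:=\; \frac{d_i^{k+1}-\beta_{i,0}}{p_i^k}-\widehat\alpha_i^k \;=\; \widehat\alpha_i^k\left(1-\frac{2d_i^{k+1}}{\beta_{i,0}}\right). \tag{6}$$

The second equality follows from (4). This is the recursion (26)–(27) of CHK.

**The Modeling Error Equilibrium.** By (6), the expected step vanishes when each seller's expected demand is $\beta_{i,0}/2$, that is, when

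$$\beta_{i,i}p_i+\beta_{i,-i}p_{-i} \;=\; -\beta_{i,0}/2,\qquad i=\pm1. \tag{7}$$

By (2), this system has a unique solution, which CHK call the modeling error equilibrium. The solution and the corresponding slopes are

$$p_i^\infty=\frac{\beta_{-i,0}\beta_{i,-i}-\beta_{i,0}\beta_{-i,-i}}{2(\beta_{i,i}\beta_{-i,-i}-\beta_{i,-i}\beta_{-i,i})}>0,\qquad \beta_i^*:=-\frac{\beta_{i,0}}{2p_i^\infty}<0 .$$

The sellers are *symmetric* if $\beta_{i,0}=\beta_0$, $\beta_{i,i}=\beta_e$, and $\beta_{i,-i}=\beta_d$ for $i=\pm1$. In that case $\beta_i^*=\beta^*:=\beta_e+\beta_d$. Symmetric sellers may still have different bounds and different initial estimates.

**Overview of Main Results.** Let $b_{\min}$ and $b_{\max}$ be the smaller and the larger of the two bounds. Theorem 1 of CHK states that $\widehat\alpha_i^k\to\beta^*$ w.p.1 for symmetric sellers, provided that (1)–(6) hold, $\beta^*\le-b_{\max}$, and

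$$\left(1+\frac{b_{\min}}{\beta^*}\right)^2\le 1+\frac{b_{\max}}{\beta^*}. \tag{8}$$

Condition (8) forces $b_{\max}<2b_{\min}$, so it requires the sellers to have chosen similar bounds. Our Theorem 1 is the same statement without (8). Our Theorem 2 also removes symmetry, assuming that $\beta_i^*\le-b_i$ for each $i$. That assumption cannot be dropped, because the estimates of seller $i$ never exceed $-b_i$.

## 3 Literature Review

The study of duopolists who learn with monopoly models goes back to Kirman (1975, 1983), who considered deterministic demand. CHK is the closest work to ours. The model, the limit (7), and the symmetric convergence theorem are theirs, and we know of no other proof of that theorem. For asymmetric sellers they identify the only possible limit and report simulations that suggest convergence, but they do not prove it.

Recent papers consider sellers who estimate both intercept and slope with the help of price experiments. Baek et al. (2026) use a fluid limit to show when an initial exploration phase leads to prices above the Nash equilibrium. Wu and Zeevi (2026) show how the outcome depends on the rate of exploration. Light and Wang (2026) relate correlated experiments to conjectural variations equilibria. The estimation procedures in these papers differ from (5).

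Our tools are classical. The function $q-1-\log q$ comes from the work of Volterra (1931) on population dynamics. Goh (1976, 1977) used weighted sums of such functions to prove global stability of Lotka–Volterra systems. Cheung et al. (2013) analyze price adjustment processes with the closely related Kullback–Leibler divergence. Our Lemma 1 has the form of the one-step inequality used for stochastic mirror descent; see Nemirovski et al. (2009). The last step of our proof is the argument of Robbins and Siegmund (1971), on which CHK also rely, and we write out the simple case that we need. What we add is the observation that (5) is a noisy Lotka–Volterra system in the prices, together with an inequality that treats its projected step exactly.

## 4 Dynamics of the Slope Estimates

### 4.1 The Case with Symmetric Sellers

**Convergence.** We begin with the theorem of CHK, stated without condition (8).

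**Theorem 1.** *Suppose that (1)–(6) hold, that the sellers are symmetric, and that $\beta^*\le-b_{\max}$. Then, w.p.1, for each $i$,*

$$\lim_{k\to\infty}\widehat\alpha_i^k=\beta^*.$$

By (4), both prices then converge to $-\beta_0/[2(\beta_e+\beta_d)]$. As CHK observe, these are the prices that maximize the sellers' combined expected revenue.

**Intuition for the Theorem and an Intermediate Result.** Equation (6) shows that the update is multiplicative. A seller's price moves up when it sells more than $\beta_0/2$, the amount its model predicts, and down when it sells less. Let $q_i$ be the price of seller $i$ divided by its limit, and let $a:=-\beta_d/\beta^*\ge0$. If noise and projection are ignored, the continuous-time version of the update is

$$\dot q_i \;=\; -q_i\left[(q_i-1)+a(q_i-q_{-i})\right].$$

This is the Lotka–Volterra system for two species that benefit each other, which suggests the function

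$$\phi(q):=q-1-\log q,\qquad q>0.$$

It decreases strictly on $(0,1]$, increases strictly on $[1,\infty)$, and has $\phi(1)=0$. Since $\phi'(q)=(q-1)/q$, the derivative of $\phi(q_{-1})+\phi(q_1)$ along a trajectory is

$$-(q_{-1}-1)^2-(q_1-1)^2-a(q_1-q_{-1})^2 .$$

The following lemma carries this calculation over to the projected recursion. It holds for steps of any size, including those for which the unprojected slope estimate is zero or positive.

**Lemma 1.** *Let $c\ge1$, $q\in(0,c]$, and $s\in\mathbb R$. Define $r\in(0,c]$ by $1/r=\max\{1/c,\,(1+s)/q\}$. Then*

$$\phi(r)\;\le\;\phi(q)-s(q-1)+cs^2 .$$

The only other result we use is the supermartingale convergence theorem: *a nonnegative supermartingale converges w.p.1 to a finite limit* (Durrett 2019, Theorem 4.2.12).

**Proof of Theorem 1.** Let $q_i^k:=\beta^*/\widehat\alpha_i^k=p_i^k/p_i^\infty$ and $c_i:=-\beta^*/b_i\ge1$, so that $0<q_i^k\le c_i\le c:=\max\{c_{-1},c_1\}$. We must show that $q_i^k\to1$.

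Substitute (1) and $p_i^k=-\beta_0q_i^k/(2\beta^*)$ into (6). Since $\beta_e/\beta^*=1+a$ and $\beta_d/\beta^*=-a$, we obtain

$$G_i^{k+1}\;:=\;\frac{H_i^{k+1}}{\widehat\alpha_i^k}\;=\;(q_i^k-1)+a(q_i^k-q_{-i}^k)-\frac{2\varepsilon_i^{k+1}}{\beta_0}. \tag{9}$$

Dividing (5) by $\beta^*<0$ gives $1/q_i^{k+1}=\max\{1/c_i,\,(1+\gamma_kG_i^{k+1})/q_i^k\}$. Hence, by Lemma 1,

$$\phi(q_i^{k+1})\;\le\;\phi(q_i^k)-\gamma_k(q_i^k-1)G_i^{k+1}+c\gamma_k^2(G_i^{k+1})^2. \tag{10}$$

Let $V^k:=\sum_i\phi(q_i^k)$ and $W^k:=\sum_i(q_i^k-1)^2$. By (3) and (9),

$$\sum_i(q_i^k-1)\,\mathbb E[G_i^{k+1}\mid\mathcal F^k]\;=\;W^k+a(q_1^k-q_{-1}^k)^2\;\ge\;W^k, \tag{11}$$

and $\mathbb E[(G_i^{k+1})^2\mid\mathcal F^k]\le K:=(1+a)^2c^2+4M/\beta_0^2$. Summing (10) over $i$ therefore yields, with $C:=2cK$,

$$\mathbb E[V^{k+1}\mid\mathcal F^k]\;\le\;V^k-\gamma_kW^k+C\gamma_k^2. \tag{12}$$

Since $\sum_k\gamma_k^2<\infty$, it follows from (12) that

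$$Y^k:=V^k+\sum_{j<k}\gamma_jW^j+C\sum_{j\ge k}\gamma_j^2$$

is a nonnegative supermartingale, and so it converges w.p.1 to a finite limit. (If $V^0$ is not integrable, apply this to $Y^k\mathbf 1\{V^0\le n\}$ for each integer $n$.) Thus, w.p.1, $\sum_k\gamma_kW^k<\infty$ and $V^k$ converges.

Because $\sum_k\gamma_k=\infty$, we have $W^k\to0$ along a subsequence. Along that subsequence both $q_i^k$ tend to 1, so the limit of $V^k$ is 0. Therefore $\phi(q_i^k)\to0$, and hence $q_i^k\to1$, for each $i$. □

### 4.2 The Case with Asymmetric Sellers

Without symmetry, (9) keeps its form, but the coefficient $a$ depends on the seller. Giving different weights to the two terms of $V^k$ restores (11) and leads to the following result.

**Theorem 2.** *Suppose that (1)–(6) hold and that $\beta_i^*\le-b_i$ for $i=\pm1$. Then, w.p.1, for each $i$,*

$$\lim_{k\to\infty}\widehat\alpha_i^k=\beta_i^*\qquad\text{and}\qquad\lim_{k\to\infty}p_i^k=p_i^\infty .$$

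The limit prices are in general not the cooperative ones. Proposition 2 of CHK compares the revenues at these prices with the revenues at the Nash equilibrium. Under the hypotheses of Theorem 2, their comparison describes the prices that asymmetric sellers actually approach.

## 5 Concluding Remarks

The convergence theorem of CHK has a short proof once the recursion is written in terms of relative prices. In those variables the projection confines the state to a bounded set, the noise enters (9) additively, and the expected step is linear. The same change of variables shows that neither symmetry nor similar projection bounds are needed for convergence.

Our argument uses the fact that both sellers have the same step size. The least squares slope estimator gives each seller a step size that depends on its own past prices, and our theorems do not cover it. They also do not cover sellers who estimate the intercept as well as the slope. For such sellers CHK show that the limit can depend on the initial prices.

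## Appendix

**Proof of Lemma 1.** Let $t:=q/r-1=\max\{q/c-1,\,s\}$, so that $q-r=rt$. Either $t=s$, or else $r=c\ge1$ and $s<t\le0$. In both cases $t(1-r)\le s(1-r)$ and $st\le s^2$. Therefore

$$\phi(r)-\phi(q)\;=\;\log(1+t)-rt\;\le\;t(1-r)\;\le\;s(1-r)\;=\;s(1-q)+rst\;\le\;s(1-q)+cs^2. \qquad\square$$

**Proof of Theorem 2.** Let $q_i^k:=\beta_i^*/\widehat\alpha_i^k=p_i^k/p_i^\infty$, $c_i:=-\beta_i^*/b_i\ge1$, and $c:=\max\{c_{-1},c_1\}$. Define $a_i:=2\beta_{i,-i}p_{-i}^\infty/\beta_{i,0}\ge0$. By (7), $-2\beta_{i,i}p_i^\infty/\beta_{i,0}=1+a_i$. Hence (1) and (6) give

$$G_i^{k+1}\;:=\;\frac{H_i^{k+1}}{\widehat\alpha_i^k}\;=\;(q_i^k-1)+a_i(q_i^k-q_{-i}^k)-\frac{2\varepsilon_i^{k+1}}{\beta_{i,0}} .$$

Dividing (5) by $\beta_i^*$ and applying Lemma 1 gives (10), as before. Moreover, $\mathbb E[(G_i^{k+1})^2\mid\mathcal F^k]\le K_i:=(1+a_i)^2c^2+4M/\beta_{i,0}^2$.

Now let $V^k:=\sum_i(1+a_{-i})\phi(q_i^k)$ and $W^k:=\sum_i(q_i^k-1)^2$, and write $u_i:=q_i^k-1$ and $m:=(a_{-1}+a_1)/2$. In place of (11) we have

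$$
\begin{aligned}
\sum_i(1+a_{-i})\,u_i\,\mathbb E[G_i^{k+1}\mid\mathcal F^k]
&=(1+2m+a_{-1}a_1)(u_{-1}^2+u_1^2)-2(m+a_{-1}a_1)u_{-1}u_1\\
&=(1+m)W^k+(m+a_{-1}a_1)(u_1-u_{-1})^2\;\ge\;W^k .
\end{aligned}
$$

Multiplying (10) by $1+a_{-i}$ and summing over $i$ therefore gives (12), with $C:=c\sum_i(1+a_{-i})K_i$. The part of the proof of Theorem 1 that follows (12) applies unchanged and shows that $q_i^k\to1$ w.p.1 for each $i$. □
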